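# How Long Does It Take to Train a Shallow Network on a Lipschitz Function?

Claude

*Autonomous unpublished manuscript*

### A quantitative mean field perspective

**Abstract.** Wojtowytsch and E showed that mean field training of a two-layer network on a Lipschitz target can be slower than $t^{-\gamma}$, for every $\gamma>4/(d-2)$, along an unspecified sequence of times. We prove a lower bound which holds at all times with absolute constants, and we prove a converse. For $d\le t\le e^d$, the worst-case risk is at least of order $\log(1+d/\log t)/\log t$ for every Lipschitz activation. ReLU networks attain this order from a target-dependent initialization with zero output weights. Their optimal worst-case time to reach a small risk $\varepsilon$ is $\binom{d+\lceil 1/\varepsilon\rceil}{d}^{\Theta(1)}$, uniformly in $d$ and $\varepsilon$. For activations such as tanh or GELU, started from bounded weights and zero output, no algebraic rate holds uniformly over Lipschitz targets.

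## 1 Introduction

By a theorem of Barron [Bar93], two-layer networks approximate a large class of functions at a rate which does not depend on the dimension. Outside this class, accurate approximation requires large weights, and gradient descent needs time to produce them. This article determines how much time is needed for Lipschitz targets.

Let $d\ge3$ and $Q=[0,1]^d$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(Q)$. Let $\mathcal L_d$ be the set of functions on $Q$ whose supremum norm and Euclidean Lipschitz constant are at most $1$. A probability measure $\pi$ on parameters $\theta=(a,w,b)\in\mathbb R^{d+2}$ with finite second moment $N(\pi)=\int|\theta|^2\,d\pi$ defines the network
$$f_\pi(x)=\int a\,\sigma(w\cdot x+b)\,\pi(d\theta).$$
Training is the $2$-Wasserstein gradient flow of the population risk or the empirical risk,
$$\mathcal R(\pi)=\frac12\|f_\pi-f^*\|^2,\qquad \mathcal R_n(\pi)=\frac1{2n}\sum_{i=1}^n(f_\pi-f^*)^2(x_i).$$
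This includes networks of finite width $m$, with time accelerated by the factor $m$ [CB18, Proposition B.1].

Wojtowytsch and E [WE20] proved that for every Lipschitz activation $\sigma$ there is $f^*\in\mathcal L_d$ such that both flows satisfy
$$\limsup_{t\to\infty}\,t^\gamma\,\mathcal R(\pi_t)=\infty\qquad\text{for all }\gamma>\frac4{d-2}.\tag{1}$$
Statement (1) does not constrain the risk at any given time. It is compatible with decay like $1/t$ until time $e^{e^d}$, so it does not bound the cost of a prescribed accuracy as $d$ grows. It also leaves open whether any algebraic rate can be achieved.

We address both points. Unless stated otherwise, $c,C>0$ and the constants implicit in $\asymp$ are absolute. The relevant rate is
$$\Phi_d(B)=\begin{cases}\dfrac{\log(1+d/\log B)}{\log B},& d\le B\le e^d,\\[2mm] \dfrac1d\,B^{-4/(d-1)},& B>e^d.\end{cases}$$

**Theorem 1.** *Consider any $L$-Lipschitz activation, any $\pi_0$ with $N(\pi_0)<\infty$, and a gradient flow $\pi_t$ of $\mathcal E=\mathcal R$ or of $\mathcal E=\mathcal R_n$ with arbitrary sample points. Set $B_t=d+L\,[N(\pi_0)+t\,\mathcal E(\pi_0)]$.*

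*(a) For every $B\ge d$ there is $f^*\in\mathcal L_d$, depending only on $d$ and $B$, such that $\mathcal R(\pi_t)\ge c\,\Phi_d(B)$ whenever $B_t\le B$.*

*(b) There is $f^*\in\mathcal L_d$, depending only on $d$, such that*
$$\mathcal R(\pi_t)\ge \frac{c\,\Phi_d(B_t)}{\log^{12}\big(e+1/\Phi_d(B_t)\big)}\qquad\text{for all }t\ge0 .$$

Part (b) implies (1) with a limit in place of the upper limit, with $4/(d-1)$ in place of $4/(d-2)$, and with one target for all activations. Its main content is the first branch of $\Phi_d$: for an exponentially long time, the risk decays only logarithmically.

The next result shows that this is the true behavior. Write $\tilde x=(x,1)$. The Barron norm $\|g\|_{\mathcal B}$ is the infimum of the total variations of signed measures $\rho$ on the unit sphere $S^d\subset\mathbb R^{d+1}$ with $g(x)=\int(u\cdot\tilde x)_+\,\rho(du)$ on $Q$.

**Theorem 2.** *Let $\sigma$ be ReLU and let $f^*$ be measurable with $|f^*|\le1$. Let $\mu_0$ be any probability measure on $S^d$ and let $0<\delta\le1$. There is a probability measure $\nu$ on $S^d$ such that the gradient flow of $\mathcal R$ which starts from*
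$$a=0,\qquad (w,b)\sim(1-\delta)\mu_0+\delta\nu$$
*satisfies, for all $t\ge1$ and all $g$ of finite Barron norm,*
$$\mathcal R(\pi_t)\le\frac12\|f^*-g\|^2+C\,\|g\|_{\mathcal B}\,\frac{d^3+\log(t/\delta)}{t^{1/7}}.\tag{2}$$
*If $f^*\in\mathcal L_d$ and $\delta\ge e^{-d}$, then $\mathcal R(\pi_t)\le C\,\Phi_d(d+t^c)$ for all $t\ge0$.*

The measure $\nu$ depends on the target. This is the appropriate converse, because (1) and Theorem 1 also cover initializations which depend on the target. The initial network is nevertheless zero, and its second moment is $1$.

To combine the two theorems, let $\mathcal I$ be the set of $\pi_0$ supported in the closed unit ball with $f_{\pi_0}=0$. Define the optimal worst-case learning curve and training time by
$$\mathcal W_\sigma(t,d)=\sup_{f^*\in\mathcal L_d}\ \inf_{\pi_0\in\mathcal I}\mathcal R(\pi_t),\qquad T_\sigma(\varepsilon,d)=\inf\{t:\mathcal W_\sigma(t,d)\le\varepsilon\},$$
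where the first infimum runs over gradient flows of $\mathcal R$ starting in $\mathcal I$.

**Corollary 3.** *There is an absolute $\varepsilon_0>0$ such that for all $d\ge 3$, $d\le t\le e^d$ and $0<\varepsilon\le\varepsilon_0$,*
$$\mathcal W_{\rm ReLU}(t,d)\asymp\frac{\log(1+d/\log t)}{\log t},\qquad \log T_{\rm ReLU}(\varepsilon,d)\asymp\log\binom{d+\lceil1/\varepsilon\rceil}{d}.$$
*Both lower bounds hold for every $1$-Lipschitz activation.*

For the common smooth activations, the logarithmic phase never ends.

**Theorem 4.** *Let $d\ge1$. Assume that $\sigma'$ extends to a bounded holomorphic function on a strip around $\mathbb R$, as it does for tanh, the logistic function, softplus, GELU and sine. Fix $K\geq 1$ and consider gradient flows of $\mathcal R$ with $f_{\pi_0}=0$. There is $c=c(\sigma,d,K)>0$ such that the following holds for every $t\ge2$.*

*(a) Some $f^*\in\mathcal L_d$ satisfies $\mathcal R(\pi_t)\ge c\,(\log t)^{-2}$ for all such $\pi_0$ supported in $\{|\theta|\le K\}$.*

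*(b) If $\sigma$ is bounded on $\mathbb R$, some $f^*\in\mathcal L_d$ satisfies $\mathcal R(\pi_t)\ge c\,(\log t)^{-3}$ for all such $\pi_0$ with $\int e^{|\theta|^2/K^2}d\pi_0\le2$.*

In fixed dimension, $T_\sigma$ is thus polynomial in $1/\varepsilon$ for ReLU, but at least $\exp(c\,\varepsilon^{-1/2})$ for these activations as $\varepsilon\to0$. Part (b) covers Gaussian initialization.

After a review of earlier work, Section 2 provides a moment bound and an approximation bound with explicit constants. Theorem 1 is proved in Section 3, Theorem 2 and Corollary 3 in Section 4, and Theorem 4 in Section 5. Section 6 discusses the results and their limits. An appendix contains elementary estimates for $\Phi_d$.

### 1.1 Previous Work

The strategy of combining slow moment growth with slow approximation is due to [WE20], building on [Woj20, EW21]. Na and Yang [NY25] extended (1) to $C^r$ targets, with exponent $4r/(d-2r)$. Their result also concerns an upper limit in fixed dimension.

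For ReLU and fixed $d$, optimal uniform approximation rates under a norm constraint are given in [YZ23]. We do not optimize lower order terms in the exponent. Replacing $d-1$ by $d+C$ changes $\Phi_d(B)$ by a bounded factor as long as $B\le e^{d^2}$.

The closest dimension-explicit result is that of Hsu, Sanford, Servedio and Vlatakis-Gkaragkounis [HSSV21]. They show that the number of *random* ReLU features needed for Lipschitz targets is governed by a lattice point count, which leads to the binomial coefficient in Corollary 3. We take this count and the Fourier truncation in Section 4.3 from them. Their hard functions are single sinusoids, which have polynomial Barron norm and cannot give Theorem 1. Width bounds for the worst product distribution appear in [Dep26]. Both works bound the width of a network rather than its training time.

On the positive side, [CB18, Woj20] prove global optimality under a convergence assumption and without a rate. The conservation law and the degree argument in Section 4 come from this line of work. Polynomial rates for regular targets, starting close to a minimizer, are proved in [CCCF26]. We know of no earlier bound like (2) for noiseless, unregularized training with general targets.

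It is a familiar idea that oscillatory targets produce small gradients [Sha18, XZL+19, ZZZZ23]. Theorem 4 turns it into a logarithmic lower bound for the exact nonlinear flow.

## 2 Background

### 2.1 Gradient Flows and Second Moments

As in [WE20], the lower bounds do not address the existence of flows. Theorem 1 uses only the energy dissipation inequality $\int_0^t|\dot\pi_s|^2ds\le\mathcal E(\pi_0)-\mathcal E(\pi_t)$, where $|\dot\pi_s|$ is the speed in the Wasserstein metric. The next lemma is a form of [Woj20, Lemma 3.3].

**Lemma 5.** *In the setting of Theorem 1, $L\int|a||w|\,d\pi_t\le B_t$.*

*Proof.* The triangle and Cauchy–Schwarz inequalities give $\sqrt{N(\pi_t)}\le\sqrt{N(\pi_0)}+\sqrt{t\,\mathcal E(\pi_0)}$. Square this and use $|a||w|\le|\theta|^2/2$. ∎

### 2.2 Slow Approximation with Explicit Constants

Let $Z(k)=\#\{n\in\mathbb Z^d:|n|^2\le k\}$. We construct a function which correlates well with a Lipschitz function and poorly with all neurons of all Lipschitz activations.

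**Lemma 6.** *There are absolute $c_0,C_0>0$ with the following property. For every real $k\ge1$ there are $\psi_k$ with $\|\psi_k\|=1$ and $F_k\in\mathcal L_d$ such that $\langle\psi_k,F_k\rangle\ge c_0k^{-1/2}$ and*
$$|\langle\psi_k,f_\pi\rangle|\le\frac{C_0\,d}{k^{1/4}Z(k)^{1/2}}\;L\int|a||w|\,d\pi$$
*for every $L$-Lipschitz activation and every $\pi$ with $N(\pi)<\infty$.*

*Proof.* Let $\Lambda$ be the set of lattice points within distance $\sqrt k$ of $(\lceil2\sqrt k\rceil,0,\dots,0)$. It has $Z=Z(k)$ elements. Each $n=(n_1,n')\in\Lambda$ satisfies $n_1\ge\sqrt k$ and $|n|\le4\sqrt k$. The periodic functions
$$\chi_n(x)=\sqrt2\cos(2\pi n_1x_1)\,\big[\cos(2\pi n'\cdot x')+\sin(2\pi n'\cdot x')\big],\qquad n\in\Lambda,$$
are orthonormal, have mean zero, and are bounded by $2$. Set $\psi=Z^{-1/2}\sum_{n\in\Lambda}\xi_n\chi_n$ with independent uniform signs $\xi_n$.

*Step 1: a Lipschitz function.* Let $Y$ be a standard Gaussian vector, $\lambda=8\pi\sqrt k$, and $Hg(x)=\mathbb E\,g(x+Y/\lambda)$. The operator $H$ is self-adjoint on periodic functions. It multiplies $\chi_n$ by $\exp(-2\pi^2|n|^2/\lambda^2)\in[e^{-1/2},1]$.

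The function $q=Z^{-1}\sum\chi_n^2$ satisfies $q\le4$ and $\int_Q q=1$. Khintchine's inequality $\mathbb E|\sum\xi_ny_n|\ge|y|/\sqrt3$ therefore gives
$$\mathbb E\|H\psi\|_{L^1}\ge(3e)^{-1/2}\int_Q\sqrt q\ \ge(12e)^{-1/2}\ge\tfrac16 .$$
Since $\|H\psi\|_{L^1}\le1$, the event $\|H\psi\|_{L^1}\ge\frac1{12}$ has probability at least $\frac1{12}$.

Put $F=\lambda^{-1}H(\operatorname{sign}H\psi)$. For bounded $g$ and unit vectors $v$ we have $\partial_vHg(x)=\lambda\,\mathbb E[g(x+Y/\lambda)\,Y\cdot v]$, so $F\in\mathcal L_d$. On the event above,
$$\langle\psi,F\rangle=\lambda^{-1}\|H\psi\|_{L^1}\ge(96\pi\sqrt k)^{-1}.$$

*Step 2: ridge functions.* Let $\mathcal G$ be the set of functions $G(x)=p(v\cdot x)$, where $|v|=1$ and $p$ is $1$-Lipschitz with $p(0)=0$. For $\epsilon\le1$, the profiles $p$ on $[-\sqrt d,\sqrt d]$ have a uniform $\epsilon$-net of size $e^{C\sqrt d/\epsilon}$. The directions have an $\epsilon/\sqrt d$-net of size $(1+2\sqrt d/\epsilon)^d$. Hence the logarithm of the $\epsilon$-covering number of $\mathcal G$ is at most $Cd^{3/2}/\epsilon$. By Bessel's inequality, the same bound holds for the Euclidean covering numbers $\mathcal N(\epsilon)$ of the set of vectors $y(G)=(\langle G,\chi_n\rangle)_{n\in\Lambda}$.

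Let $\tilde\chi_n$ be the orthonormal functions obtained from $\chi_n$ by replacing $\cos(2\pi n_1x_1)$ with $\sin(2\pi n_1x_1)$. Integration by parts in $x_1$ has no boundary terms and gives $\langle G,\chi_n\rangle=-\langle\partial_1G,\tilde\chi_n\rangle/(2\pi n_1)$. Thus $|y(G)|\le k^{-1/2}$. Dudley's entropy inequality [Ver18, Theorem 8.1.3] yields
$$\sqrt Z\;\mathbb E\sup_{G\in\mathcal G}|\langle\psi,G\rangle|\le C\int_0^{k^{-1/2}}\!\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon\le C\,d\,k^{-1/4}.$$

The supremum exceeds $13$ times its mean with probability at most $\frac1{13}$. So some choice of signs satisfies both this bound and the event in Step 1. Finally, each neuron $a\sigma(w\cdot x+b)$ is a constant plus $La|w|$ times an element of $\mathcal G$, and $\psi$ has mean zero. ∎

The following lemma links $Z$ to $\Phi_d$. Set $\Gamma_d(\kappa)=\kappa\log(1+d/\kappa)$ for $\kappa\le d$, and $\Gamma_d(\kappa)=d\log(1+\kappa/d)$ for $\kappa\ge d$.

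**Lemma 7.** *Let $B\ge d$ and $\kappa=1/\Phi_d(B)$.*

1. *$\frac12\le\kappa\le B^3$ and $Z(\kappa)\le B^6$.*
2. *$Z(k)\ge d^2B^2k\,\kappa^{-1/2}$ for all $k\ge C_1\kappa$, where $C_1\geq 2$ is absolute.*
3. *$\Phi_d$ is decreasing and $\Phi_d(d)\ge\frac12$. If $B\le e^d$ and $p\ge1$, then $\Phi_d(B^p)\ge c_p\Phi_d(B)$, where $c_p>0$ depends only on $p$.*
4. *$\log B\asymp\Gamma_d(\kappa)$.*

The proof is in Appendix A.

## 3 A Quantitative Curse of Dimensionality

*Proof of Theorem 1.* Suppose $B_t\le B$, and let $\kappa=1/\Phi_d(B)$ and $k\ge C_1\kappa$. Lemmas 5, 6 and 7(2) give
$$\|f^*-f_{\pi_t}\|\ge|\langle\psi_k,f^*\rangle|-C_0\,k^{-1/2}(\kappa/k)^{1/4}.\tag{3}$$

For (a), take $k=A\kappa$ and $f^*=F_k$, where $A=\max\{C_1,(2C_0/c_0)^4\}$. The right hand side of (3) is then at least $\frac12c_0(A\kappa)^{-1/2}$.

For (b), we use Ball's plank theorem [Bal91, Theorem 1]. It states that the unit ball of a Banach space is not covered by countably many sets $\{|\varphi_j|\le w_j\}$ if the functionals $\varphi_j$ have norm one and $\sum w_j<1$. The set $\mathcal L_d$ is the unit ball of a Banach space, on which $\langle\psi_k,\cdot\rangle$ has norm at least $c_0k^{-1/2}$. With $w_j=1/(2j^2)$ we obtain $f^*\in\mathcal L_d$ such that
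$$|\langle\psi_{2^j},f^*\rangle|\ge\frac{c_0\,2^{-j/2}}{2j^2}\qquad\text{for all }j\ge1 .$$

Given $t$, let $B=B_t$ and $\ell=\log(e+\kappa)$. Let $k=2^j$ be the smallest power of two with $k\ge A\kappa\ell^8$, where now $A\ge C_1$ is to be chosen. Then $j\le C\ell\log A$. For a sufficiently large absolute $A$,
$$C_0(\kappa/k)^{1/4}\le C_0A^{-1/4}\ell^{-2}\le\frac{c_0}{4j^2}.$$
Now (3) gives $\|f^*-f_{\pi_t}\|\ge c_0k^{-1/2}/(4j^2)\ge c\,\kappa^{-1/2}\ell^{-6}$. ∎

**Remark 8.** Smoother targets need no new construction. Differentiating the Gaussian density $r$ times shows that $c_r\lambda^{1-r}F_k$ lies in the unit ball of $C^r(Q)$. So $\langle\psi_k,\cdot\rangle$ has norm at least $c_rk^{-r/2}$ on $C^r(Q)$, while $Z(k)\ge(k/d)^{d/2}$ gives $|\langle\psi_k,f_{\pi_t}\rangle|\le C_dB_t\,k^{-(d+1)/4}$. For integers $1\le r<(d+1)/2$, the proof of (b) yields one $C^r$ target with $t^\gamma\mathcal R(\pi_t)\to\infty$ for all $\gamma>4r/(d+1-2r)$. This strengthens the result of [NY25] for Lipschitz activations.

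## 4 A Converse for ReLU Networks

The proof of Theorem 2 has three parts. We choose $\nu$ so that no neuron grows faster than $\sqrt{t/\delta}$. We show that the residual is nearly constant on most long time windows. On such a window, a residual which correlates with any ReLU feature forces some neuron to grow exponentially, either forward or backward in time. All correlations must therefore be small.

### 4.1 The Particle Flow

Write $u=(w,b)$, $D=\sqrt{d+1}$ and $\phi(\theta)=a\,(u\cdot\tilde x)_+$. For a bounded function $r$ on $Q$, set
$$V_r(u)=\langle r,(u\cdot\tilde x)_+\rangle,\qquad U_r(\theta)=\langle r,\phi(\theta)\rangle=aV_r(u).$$
For $u\ne0$ we have $\nabla V_r(u)=\int_Qr\,\tilde x\,1_{\{u\cdot\tilde x>0\}}\,dx$, and
$$|V_r(u)|\le D\|r\|\,|u|,\qquad|\nabla V_r(u)|\le D\|r\|.\tag{4}$$

For $|u|=1$, the slab $\{x\in Q:|u\cdot\tilde x|\le s\}$ has volume at most $8ds$. If some $|w_i|\ge1/(4d)$, this follows by integrating in $x_i$. Otherwise $|w\cdot x|\le\frac14$ and $|b|\ge\frac34$, so the slab is empty for $s<\frac12$.

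The indicators belonging to $u$ and $u'$ differ only where $|u\cdot\tilde x|\le D|u'-u|$. This set has volume at most $8D^3|u'-u|/|u|$. Consequently
$$|\nabla V_r(u')-\nabla V_r(u)|\le8D^4\|r\|_\infty\frac{|u'-u|}{|u|},\tag{5}$$
and, by Cauchy–Schwarz,
$$|V_r(u')-V_r(u)-\nabla V_r(u)\cdot(u'-u)|\le3D^{5/2}\|r\|\frac{|u'-u|^{3/2}}{|u|^{1/2}}.$$
The Taylor remainder of $U_r$ equals $a$ times that of $V_r$, plus $(a'-a)(V_r(u')-V_r(u))$. Hence, if $|a|\le|u|$ and $u\neq0$,
$$|U_r(\theta')-U_r(\theta)-\nabla U_r(\theta)\cdot(\theta'-\theta)|\le4D^{5/2}\|r\|\,(|\theta|+|\theta'|)^{1/2}|\theta'-\theta|^{3/2}.\tag{6}$$

Let $\mu$ be a probability measure on $S^d$. We follow a neuron $\theta_t(\omega)=(a_t(\omega),u_t(\omega))$ for *every* $\omega\in S^d$, including those outside the support of $\mu$:
$$\dot\theta_t=\nabla U_{r_t}(\theta_t),\qquad\theta_0(\omega)=(0,\omega),\qquad r_t=f^*-f_t,\qquad f_t=\int\phi(\theta_t)\,d\mu .\tag{7}$$
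This is an ODE in $C(S^d;\mathbb R^{d+2})$. By (4) and (5), its right hand side is bounded and Lipschitz, uniformly in $\mu$, on bounded sets of maps with $|u|\ge\frac12$.

Euler's identity $u\cdot\nabla V_r(u)=V_r(u)$ and the chain rule, justified by (6), give
$$|u_t|^2-a_t^2=1,\qquad\frac d{dt}\,\frac12\|r_t\|^2=-\|\dot\theta_t\|_\mu^2,\tag{8}$$
where $\|\cdot\|_\mu$ is the norm of $L^2(\mu)$. Thus $|u_t|\ge1$, $\|r_t\|\le1$ and $|\dot\theta_t|\le D|\theta_t|$. It follows that (7) has a unique global solution, and
$$\int_0^\infty\|\dot\theta_t\|_\mu^2\,dt\le\tfrac12.\tag{9}$$
The law $\pi_t$ of $\theta_t$ under $\mu$ is the Wasserstein gradient flow of $\mathcal R$.

The solution depends continuously on $\mu$. Indeed, the functions $\omega\mapsto\phi(\theta_t(\omega))(x)$ with $t\le T$ and $x\in Q$ form a compact subset of $C(S^d)$. If $\mu_j\to\mu$ weakly, their integrals against $\mu_j-\mu$ therefore tend to zero uniformly. By Grönwall's inequality, the corresponding solutions and their velocities converge uniformly on $[0,T]\times S^d$.

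### 4.2 Three Estimates

Inequality (9) controls the average neuron. For a suitable initialization, a similar bound holds for all neurons.

**Lemma 9.** *There is $\nu$ such that the solution of (7) with $\mu=(1-\delta)\mu_0+\delta\nu$ satisfies*
$$\int_0^\infty|\dot\theta_t(\omega)|^2\,dt\le\frac1{2\delta}\qquad\text{for every }\omega\in S^d.$$

*Proof.* Let $\mathcal P$ be the set of probability measures on $S^d$ with the weak topology. The function $J_T(\nu,\omega)=\int_0^T|\dot\theta_t(\omega)|^2dt$ is continuous on $\mathcal P\times S^d$. Assign to $\nu$ the set of $\nu'\in\mathcal P$ with $\int J_T(\nu,\cdot)\,d\nu'=\max_\omega J_T(\nu,\omega)$.

This correspondence has a closed graph and nonempty convex values. By the Fan–Glicksberg theorem [Gli52], any such correspondence on a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point. At a fixed point, (9) gives
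$$\delta\max_\omega J_T(\nu,\omega)=\delta\int J_T(\nu,\cdot)\,d\nu\le\int J_T(\nu,\cdot)\,d\mu\le\tfrac12 .$$
The sets $\{\nu:\max_\omega J_T(\nu,\omega)\le1/(2\delta)\}$ are thus nonempty. They are compact and decrease with $T$, so they have a common point. ∎

For $1\le\tau\le T$ and $t\in[\tau,T]$, define
$$\eta(t)=D\max_{|h|\le\tau}\|f_{t+h}-f_t\|.$$

**Lemma 10.** *For every $\mu$, we have $\int_\tau^T\eta(t)^2\,dt\le C\,D^{9/2}\,T^{1/2}\,\tau^{3/2}$.*

*Proof.* Fix $0<h\le T$, and let $\Delta_t=\theta_{t+h}-\theta_t$ for $0\le t\le2T-h$. Then
$$\frac12\frac d{dt}\|\Delta_t\|_\mu^2=\int\Delta_t\cdot\big[\nabla U_{r_{t+h}}(\theta_{t+h})-\nabla U_{r_t}(\theta_t)\big]\,d\mu .$$
Using (6), replace each of the two terms $\Delta_t\cdot\nabla U_r$ by $U_r(\theta_{t+h})-U_r(\theta_t)$. The resulting integral is
$$\langle r_{t+h}-r_t,\,f_{t+h}-f_t\rangle=-\|f_{t+h}-f_t\|^2 .$$
By (9), $\|\theta_s\|_\mu\le1+\sqrt{s/2}\le2\sqrt T$ for $s\le2T$. We bound the two remainders by Hölder's inequality with exponents $4$ and $4/3$, and obtain
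$$\frac12\frac d{dt}\|\Delta_t\|_\mu^2+\|f_{t+h}-f_t\|^2\le16D^{5/2}T^{1/4}\|\Delta_t\|_\mu^{3/2}.\tag{10}$$

Since $\|\Delta_t\|_\mu^2\le h\int_t^{t+h}\|\dot\theta_s\|_\mu^2ds$, inequality (9) gives $\int\|\Delta_t\|_\mu^2dt\le h^2/2$. By Hölder's inequality, $\int_0^{2T-h}\|\Delta_t\|_\mu^{3/2}dt\le T^{1/4}h^{3/2}$. Moreover $\|\Delta_0\|_\mu\le\sqrt h$, and $\|\Delta_0\|_\mu\le2Dh$ if $h\le1$. So $\|\Delta_0\|_\mu^2\le2Dh^{3/2}$ in all cases. Integrating (10) yields
$$\int_0^{2T-h}\|f_{t+h}-f_t\|^2dt\le A\,h^{3/2},\qquad A=17D^{5/2}T^{1/2}.\tag{11}$$

We conclude by Kolmogorov's chaining argument. With $h_j=2^{-j}\tau$, binary expansion of $|h|/\tau$ and continuity give
$$\eta(t)\le D\sum_{j\ge0}\ \max_{-2^j\le i<2^j}\|f_{t+(i+1)h_j}-f_{t+ih_j}\|.$$
By (11), the $j$-th maximum has $L^2(\tau,T)$-norm at most $(2^{j+1}Ah_j^{3/2})^{1/2}=2^{-j/4}(2A)^{1/2}\tau^{3/4}$. Summing over $j$ proves the lemma. ∎

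By (8), we may write $a_t=\sinh s_t$ and $u_t=z_t\cosh s_t$ with $z_t\in S^d$. If $\nabla_S$ is the gradient on the sphere, (7) becomes
$$\dot s_t=V_{r_t}(z_t),\qquad\dot z_t=\tanh(s_t)\,\nabla_SV_{r_t}(z_t).\tag{12}$$
Let $M(t)=\max_{S^d}|V_{r_t}|$, and let $\ell$ be the maximum of $|s_t(\omega)|$ over $t\le2T$ and $\omega\in S^d$.

**Lemma 11.** *For $t\in[\tau,T]$, we have $M(t)\le\eta(t)+\frac\tau4\eta(t)^2+\frac\ell\tau$.*

*Proof.* Write $\eta=\eta(t)$ and $p=M(t)-\eta-\tau\eta^2/4$. We may assume $p>0$.

The map $\omega\mapsto z_t(\omega)$ is homotopic to the identity of $S^d$, so it is onto. Fix $\omega$ and a sign $\epsilon$ such that $\epsilon V_{r_t}(z_t(\omega))=M(t)$. Then choose a direction of time $\alpha\in\{\pm1\}$ with $\alpha\epsilon\,s_t(\omega)\ge0$. For $0\le h\le\tau$, set
$$\hat s(h)=\alpha\epsilon\,s_{t+\alpha h}(\omega),\qquad\hat z(h)=z_{t+\alpha h}(\omega),\qquad W_h=\epsilon V_{r_{t+\alpha h}}.$$
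For either choice of $\alpha$, (12) gives
$$\hat s'=W_h(\hat z),\qquad\hat z'=\tanh(\hat s)\,\nabla_SW_h(\hat z),\qquad\hat s(0)\ge0,\qquad W_0(\hat z(0))=M(t).$$

By (4), both $|W_h-W_0|$ and $|\nabla_SW_h-\nabla_SW_0|$ are at most $\eta$ on $S^d$. As long as $\hat s\ge0$, we therefore have
$$\frac d{dh}W_0(\hat z)\ge\tanh(\hat s)\,\big(|\nabla_SW_0|^2-\eta|\nabla_SW_0|\big)\ge-\frac{\eta^2}4,$$
and hence $\hat s'\ge W_0(\hat z)-\eta\ge p>0$. So $\hat s$ cannot become negative on $[0,\tau]$, and $\ell\ge\hat s(\tau)\ge p\tau$. ∎

### 4.3 Decay of the Risk

*Proof of Theorem 2.* Take $\nu$ from Lemma 9. Let $T\ge1$ and $\tau=T^{1/7}$. For $t\le2T$, every neuron satisfies $|a_t|\le\sqrt{T/\delta}$, so $\ell\le2+\log(T/\delta)$. Lemma 10 gives $T^{-1}\int_\tau^T\eta^2\le CD^{9/2}T^{-2/7}$. We use $M\le D$ on $[0,\tau]$, and Lemma 11 with Cauchy–Schwarz on $[\tau,T]$, to find
$$\frac1T\int_0^TM(t)\,dt\le C\,\frac{d^3+\log(T/\delta)}{T^{1/7}}.\tag{13}$$

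For any $g$ we have $\|r_t\|^2=\langle r_t,f^*-g\rangle+\langle r_t,g\rangle-\langle r_t,f_t\rangle$. Young's inequality and the definition of the Barron norm give
$$\mathcal R(\pi_t)\le\frac12\|f^*-g\|^2+\|g\|_{\mathcal B}M(t)-\langle r_t,f_t\rangle .\tag{14}$$
By (7), $\langle r_t,f_t\rangle=\frac12\frac d{dt}\int a_t^2\,d\mu$. Since $a_0=0$, the integral of this quantity over $[0,T]$ is nonnegative. The risk is nonincreasing, so averaging (14) over $[0,T]$ and using (13) proves (2).

Now let $f^*\in\mathcal L_d$ and $\delta\ge e^{-d}$. Extend $f^*$ evenly in each coordinate and $2$-periodically. Then $f^*=\sum_{n\in\mathbb Z^d}c_n\cos(\pi n\cdot x)$ with $|c_0|\le1$ and $\sum\pi^2|n|^2c_n^2\le1$. The partial sum $g_k$ over $|n|^2\le k$ satisfies $\|f^*-g_k\|^2\le1/k$.

For smooth $p$ and $|s|\le\sqrt d$, Taylor's formula reads
$$p(s)=p(-\sqrt d)+p'(-\sqrt d)\,(s+\sqrt d)_++\int_{-\sqrt d}^{\sqrt d}p''(y)\,(s-y)_+\,dy .$$
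With $s=n\cdot x/|n|$, it shows that $\|\cos(\pi n\cdot x)\|_{\mathcal B}\le Cd|n|^2$ for $n\ne0$. By Cauchy–Schwarz,
$$\|g_k\|_{\mathcal B}\le1+Cd\sqrt{k\,Z(k)}.\tag{15}$$

Let $B=d+t^{1/192}$ and $\kappa=1/\Phi_d(B)$. If $t^{1/192}\le d$, then $B\le d^2$, so $\Phi_d(B)\ge c$ by Lemma 7(3), and the claim follows from $\mathcal R\le\frac12$. Otherwise $t\ge B^{96}$. We apply (2) to $g_\kappa$ and use (15) and Lemma 7(1):
$$\mathcal R(\pi_t)\le\kappa^{-1}+CB^9t^{-1/8}\le\kappa^{-1}+CB^{-3}\le C\,\Phi_d(B).\qquad∎$$

**Remark 12.** For fixed $d$ we have $Z(k)\le C_dk^{d/2}$ when $k\geq1$. Optimizing $k$ in (2) and (15) gives $\mathcal R(\pi_t)=O(t^{-\gamma})$ for every $\gamma<\frac4{7(d+6)}$. The best threshold which can replace $4/(d-2)$ in (1) therefore lies between $\frac4{7(d+6)}$ and $\frac4{d-1}$. In particular, its order is exactly $1/d$.

*Proof of Corollary 3.* For $\pi_0\in\mathcal I$ and $L=1$ we have $B_t\le d+1+t$. Theorems 1(a) and 2 give
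$$c\,\Phi_d(d+1+t)\le\mathcal W_\sigma(t,d),\qquad\mathcal W_{\rm ReLU}(t,d)\le C\,\Phi_d(d+t^c).\tag{16}$$
For $d\le t\le e^d$, both bounds are comparable to $\Phi_d(t)$ by Lemma 7(3).

The function $\Gamma_d$ is increasing and $\Gamma_d(\kappa)/\kappa$ is decreasing. A constant factor in $\kappa$ thus changes $\Gamma_d(\kappa)$ by at most a constant factor. By (16) and Lemma 7(4), $\mathcal W_\sigma(t,d)\le\varepsilon$ forces $\log(d+1+t)\ge c\,\Gamma_d(1/\varepsilon)$. Likewise, $\log t\ge C\,\Gamma_d(1/\varepsilon)$ implies $\mathcal W_{\rm ReLU}(t,d)\le\varepsilon$.

As $\varepsilon\to0$, we have $\Gamma_d(1/\varepsilon)/\log d\to\infty$ uniformly in $d$, so the summand $d+1$ can be dropped for $\varepsilon\le\varepsilon_0$. Finally, the inequalities $(m/j)^j\le\binom mj\le(em/j)^j$ show that $\Gamma_d(1/\varepsilon)\asymp\log\binom{d+\lceil1/\varepsilon\rceil}d$. ∎

## 5 Analytic Activation Functions

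*Proof of Theorem 4.* Constants may now depend on $\sigma$, $d$ and $K$. We write $\phi(\theta)=a\sigma(w\cdot x+b)$ and $f_s=f_{\pi_s}$.

*Step 1: the target.* For $n\ge3$, define the zigzag function $\zeta$ on $[0,1]$ by $\zeta(0)=0$ and
$$\zeta'\Big(\frac{1+\cos\vartheta}2\Big)=\operatorname{sign}\sin(n\vartheta),\qquad0<\vartheta<\pi .$$
We use the classical orthogonality relation of Korkin and Zolotarev. If $p$ is a polynomial of degree at most $n-2$, then $p(\cos\vartheta)\sin\vartheta$ is a sine polynomial of degree less than $n$. The function $\operatorname{sign}\sin(n\vartheta)$ contains only frequencies divisible by $n$. So $\zeta'$ is orthogonal to all polynomials of degree at most $n-2$.

Hence $\zeta(1)=0$, and integration by parts shows that $\zeta$ is orthogonal to all polynomials of degree at most $n-3$. Let $f^*(x)=\zeta(x_1)$, which belongs to $\mathcal L_d$. The function $\zeta$ has slope $\pm1$ on $n$ intervals whose lengths $l_i$ sum to one. Therefore
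$$\mathcal R(\pi_0)=\frac12\|f^*\|^2\ge\frac1{24}\sum_il_i^3\ge\frac1{24n^2}.$$

Bernstein's theorem [Tre13, Theorem 8.2] implies the following. A function which is holomorphic and bounded by $1$ within distance $\alpha\le1$ of $[0,1]$ is uniformly within $2\alpha^{-1}(1+\alpha)^{-m}$ of a polynomial of degree $m$ on $[0,1]$.

Let $\rho\ge1$ and $|\theta|\le2\rho$. As functions of $x_1$, both $\phi(\theta)$ and $\nabla_\theta\phi(\theta)$ are holomorphic and bounded by $C\rho^2$ within distance $c/\rho$ of $[0,1]$. Thus
$$|\langle f^*,\phi(\theta)\rangle|+|\langle f^*,\nabla_\theta\phi(\theta)\rangle|\le\epsilon_1:=C\rho^3e^{-cn/\rho}.\tag{17}$$

*Step 2: the flow.* Since $\|f^*-f_s\|\le1$, the velocity field $\langle f^*-f_s,\nabla_\theta\phi(\theta)\rangle$ is locally Lipschitz and of linear growth in $\theta$. So $\pi_s$ is transported along its characteristics [AGS08, Proposition 8.1.8]. Call a neuron *inner* if $|\theta_0|\le\rho$. Let $t_*\le t$ be the largest time up to which all inner neurons satisfy $|\theta_s|\le2\rho$.

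In case (a), take $\rho=K$, so that all neurons are inner, and set $\epsilon_2=0$. In case (b), boundedness of $\sigma$ gives $|a_s|\le|a_0|+Cs$. By the tail assumption, the remaining neurons contribute at most $\epsilon_2:=Ct\,e^{-c\rho^2}$ to $\langle f^*,f_s\rangle$. With $\epsilon=\epsilon_1+\epsilon_2$, we obtain for $s\le t_*$
$$0\le\mathcal R(\pi_0)-\mathcal R(\pi_s)=\langle f^*,f_s\rangle-\tfrac12\|f_s\|^2\le\epsilon-\tfrac12\|f_s\|^2.\tag{18}$$

So $\|f_s\|\le\sqrt{2\epsilon}$. If $\epsilon\le1$, then (17) shows that inner neurons move with speed at most $C\rho\sqrt\epsilon$. If also $Ct\sqrt\epsilon<1$, they stay strictly inside the ball of radius $2\rho$. Then $t_*=t$, and (18) gives $\mathcal R(\pi_t)\ge\frac1{24n^2}-\epsilon$.

*Step 3: the frequency.* In case (a), let $n=\lceil A\log t\rceil$. In case (b), let $n=\lceil(A\log t)^{3/2}\rceil$ and $\rho=n^{1/3}$. For large $A$ and all $t\ge2$, we have $\epsilon\le t^{-cA}$, with $c$ independent of $A$. A sufficiently large $A$ therefore ensures $Ct\sqrt\epsilon<1$ and $\epsilon\le1/(48n^2)$. Hence $\mathcal R(\pi_t)\ge1/(48n^2)$, which proves both claims. ∎

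## 6 Discussion

### 6.1 Interpretation

In high dimension, a power law like (1) describes only times beyond $e^d$. Corollary 3 describes the earlier ones. For fixed $p\ge1$ and large $d$, time $d^p$ yields optimal worst-case risk of order $1/p$. Risk of order $1/d$ requires time exponential in $d$.

The proof of Theorem 1 uses the dynamics only through Lemma 5. The logarithmic lower bound therefore applies, for up to $e^d$ steps, to any algorithm whose second moments are bounded by a fixed polynomial in $d$ and the number of steps.

### 6.2 Implications and Open Problems

For ReLU, (2) shows that poor approximation is the only obstruction to polynomial time training which applies to all initializations. Any other obstruction disappears once an exponentially small fraction of the initial distribution is changed. Theorem 4 shows that this fails for smooth activations and initializations in $\mathcal I$.

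Three limitations remain.

- For $t$ far beyond $e^d$, our upper and lower exponents agree only up to a constant factor. We do not determine the exact exponent.
- The measure $\nu$ in Theorem 2 comes from a fixed point theorem and may have infinite support. We prove no upper bound for a target-independent initialization or for finite width.
- The target in Theorem 4 depends on $t$. We do not know whether a single target rules out all algebraic rates in that setting.

## A Counting Lattice Points

*Proof of Lemma 7.* For $s>0$ we have
$$Z(k)\le e^{sk}\Big(\sum_{m\in\mathbb Z}e^{-sm^2}\Big)^d,\qquad\sum_{m\in\mathbb Z}e^{-sm^2}\le1+\min\Big\{\frac2{e^s-1},\sqrt{\frac\pi s}\Big\}.\tag{19}$$
For integers $1\le j\le\min\{d,k\}$, counting vectors with exactly $j$ nonzero entries, each of size at most $\sqrt{k/j}$, gives
$$Z(k)\ge(d/j)^j\,(k/j)^{j/2}.\tag{20}$$
Let $\beta=\log B$, $C_1=8e^{36}$ and $k\ge C_1\kappa$. We first prove claims 1, 2 and 4.

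*The case $B\le e^d$.* Here $\kappa=\beta/\log(1+d/\beta)$ and $1\le\log d\le\beta\le d$, so $\frac12\le\kappa\le2\beta$. With $s=\log(1+d/\beta)$, (19) gives $Z(\kappa)\le e^\beta(1+2\beta/d)^d\le B^3$.

Take $j=\min\{d,\lceil6\kappa\rceil\}$. Then $3\le j\le8\kappa$, $k/j\ge e^{36}$ and $j/2\ge1+j/6$. So (20) gives $Z(k)\ge(k/j)(e^6d/j)^j$. If $j=d$, the last factor is $e^{6d}\ge B^6$. Otherwise $6\kappa\le j\le16\beta$, and it is at least $(1+d/\beta)^{6\kappa}=B^6$. Hence $Z(k)\ge kB^6/d\ge d^2B^2k\,\kappa^{-1/2}$.

With $y=d/\beta\ge1$, we have $\beta=\kappa\log(1+y)$ and $y\log2\le d/\kappa\le y^2$. Together with $\kappa\le2d$, this gives $\beta\asymp\Gamma_d(\kappa)$.

*The case $B>e^d$.* Here $\kappa=dB^{4/(d-1)}$ lies in $[e^4d,B^3]$, and $\Gamma_d(\kappa)\asymp d\log(\kappa/d)\asymp\beta$. With $s=d/\kappa$, (19) gives $Z(\kappa)\le(3e)^dB^{2d/(d-1)}\le B^6$. With $j=d$, (20) gives
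$$Z(k)\ge(k/\kappa)^{d/2}B^{2d/(d-1)}\ge\frac k\kappa\,e^{6d}B^2\Big(\frac\kappa d\Big)^{1/2}\ge d^2B^2k\,\kappa^{-1/2}.$$

*Claim 3.* Both branches of $\Phi_d$ decrease, and the jump at $e^d$ is downward. The inequality $d/\log d\ge\sqrt d$ gives $\Phi_d(d)\ge\frac12$. If $B^p\le e^d$, concavity of the logarithm gives $\Phi_d(B^p)\ge p^{-2}\Phi_d(B)$. If $B\le e^d<B^p$, then $\Phi_d(B)\le p^2/d$ and $\Phi_d(B^p)\ge e^{-6p}/d$. ∎
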